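# The Price of Harmless Changes in Locally Private Corrupt Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical stochastic bandits, changes that leave the best arm in place cost nothing in the minimax sense. If $T$ time steps split into $S$ phases with a fixed best arm, the regret is $\tilde O(\sqrt{ST})$, whatever the total number $L$ of changes. We ask whether this remains true in non-stationary corrupt bandits, where each arm is observed through its own corruption function. It fails unless these functions are affine images of one another. The price of the harmless changes is governed by the least degree $d$ of a polynomial in two mean feedbacks whose sign identifies the better arm. For fixed arms, $2\le d<\infty$ and local privacy level $\epsilon\le1$, we prove under a margin condition that the minimax regret is

$$
\tilde\Theta\left(\min\left\{T,\ \frac{\sqrt{ST}}{\epsilon}+\left(\frac{STL^{d-1}}{\epsilon^{2d}}\right)^{\frac1{d+1}}+L\right\}\right).
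$$

For smooth corruption functions with $d=\infty$, the middle term becomes $L^{1-o(1)}/\epsilon^2$. In a simple thresholding mechanism, the regret exponent depends on whether the ratio of two thresholds is rational.

## 1 Introduction

Recommender and advertising systems often cannot observe the quantity they wish to maximize. They see a proxy for it, which the user may randomize further to obtain local differential privacy. Corrupt bandits (Gajane, Urvoy, and Kaufmann 2018) model this by giving each arm a known monotone function from mean reward to mean feedback. Gajane (2023) extends the model to environments with $L$ abrupt changes and bounds the regret in terms of $L$.

Many changes, however, have no bearing on the decision. Suppose that the reward of an ad is the time spent watching it. One ad format reports whether this time exceeded ten seconds, and another whether it exceeded twenty. Attention rises and falls through the day, while the same ad may stay the better one for months. If rewards were observed directly, only the number $S$ of phases with a fixed best arm would matter.

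Are these harmless changes also free under corrupt feedback? Each corruption function is known and invertible, so one might expect so. The obstacle is that the learner must average noisy feedback before inverting it, and averaging does not commute with a nonlinear function. Stronger privacy requires longer averages, which are more likely to straddle a change.

**Main Contributions**

1. We introduce the *comparison degree* $d$ of a family of corruption functions. With a fixed best arm and otherwise unrestricted changes, sublinear regret is possible if and only if $d=1$.
2. We give an algorithm, DUEL-CF, and a lower bound that determine the minimax regret jointly in $T,S,L$ and $\epsilon$ for every finite degree. This holds under a margin condition and up to a factor $O(\sqrt{\log T})$.
3. For all smooth corruption functions and $\epsilon\le 1$, we obtain regret $\tilde O(\sqrt{KST}/\epsilon+L/\epsilon^2)$ with $K$ arms, without knowing $L$. This is nearly tight when $d=\infty$. Without smoothness, a single kink can make harmless changes almost as costly as switches of the best arm.
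4. We compute the degree of thresholding mechanisms. Equally private mechanisms can have the same rate in terms of $L$ alone and polynomially different rates when $S\ll L$.

All claims of tightness are for a fixed set of arms. We do not determine the optimal dependence on $K$.

**Related Work** For directly observed rewards, regret in terms of $L$ was studied by Garivier and Moulines (2011) and Auer, Gajane, and Ortner (2019). EXP3.S (Auer et al. 2002) achieves $\tilde O(\sqrt{KST})$ for known $S$. Abbasi-Yadkori, György, and Lazić (2022) and Suk and Kpotufe (2022) remove the need to know $S$, and Zhang (2026) does so against oblivious adversaries. Similar guarantees hold for dueling bandits (Saha and Gupta 2022; Kleine Buening and Saha 2023), although Suk and Agarwal (2023) show that the finer notion of significant shifts cannot always be tracked there. In all these models a single round yields an unbiased comparison of arms. Nonlinear corruption removes this property.

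The stationary cost $1/\epsilon$ of local privacy appears in Basu, Dimitrakakis, and Tossou (2019). That convex hulls of models govern learning under unrestricted changes is a known principle (Foster et al. 2022; see also Chen and Rakhlin 2025), and our endpoint $L=T$ is an instance of it. To our knowledge, no earlier bound for corrupt bandits separates $S$ from $L$.

Our tools have several sources. Pairing unbiased polynomial estimators with moment-matching priors comes from functional estimation (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). The comparison degree is a continuous analogue of threshold degree (Minsky and Papert 1969). Our update combines fixed share (Herbster and Warmuth 1998) with the quadratic substitute for the exponential used by Catoni (2012). Our second estimator is a clipped form of antithetic multilevel differences (Giles 2015; Blanchet and Glynn 2015).

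## 2 Non-Stationary Corrupt Bandits with Few Switches

There are $K\ge2$ arms. Arm $a$ has mean reward $\mu_{a,t}\in[0,1]$ at time $t$, and all means are fixed before play. Any other compact interval of means can be rescaled to $[0,1]$. Each arm has a known, continuous, strictly monotone *link* $h_a:[0,1]\to[0,1]$. Pulling $a$ at time $t$ produces a hidden reward and an independent draw of a bit with mean $h_a(\mu_{a,t})$. Here independence is across time steps, and the bit may be a function of the reward.

**Randomized Response** The bit is flipped with probability $1/(1+e^\epsilon)$ (Warner 1965), and the learner sees the result $F_t$. The corruption function of arm $a$ is therefore

$$
g_a(x)=\frac{1-\kappa}{2}+\kappa h_a(x),\qquad \kappa:=\frac{e^\epsilon-1}{e^\epsilon+1}.
$$

For $\epsilon\le1$ we have $\kappa\asymp\epsilon$. We also allow $\kappa=1$, which gives a general corrupt bandit with Bernoulli feedback. The debiased feedback $Z_t:=(F_t-\frac{1-\kappa}2)/\kappa$ has mean $h_a(\mu_{a,t})$ and lies in an interval of length $1/\kappa$.

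Let $1\le S\le L\le T$. An environment is *admissible* if both of the following hold.

- Time splits into at most $L$ intervals on which the vector of means is constant.
- Time splits into at most $S$ intervals, called *phases*, each with a designated arm that is optimal throughout it.

With $\hat a_t$ the arm pulled and $\mu_{*,t}=\max_a\mu_{a,t}$, put

$$
\operatorname{Regret}(T):=\mathbb E\sum_{t=1}^T(\mu_{*,t}-\mu_{\hat a_t,t}).
$$

Let $\mathcal R^*$ be the minimax regret over admissible environments, for learners that know $T,S,L,\kappa$ and the links.

**Definition 1** (Comparison degree). A nonzero real polynomial $P(u,v)$ *compares* arm $a$ with arm $b$ if

$$
(x-y)\,P(h_a(x),h_b(y))\ge0\qquad\text{for all }x,y\in[0,1].
$$

It does so *with margin* if, in addition, $|P(h_a(x),h_b(y))|\ge|x-y|$. The *comparison degree* $d$ is the least $k$ such that every pair of distinct arms is compared by some polynomial of total degree at most $k$. The number $d^+$ is defined in the same way with margin. Either is $\infty$ if no such $k$ exists.

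Clearly $1\le d\le d^+$. By continuity, a comparing polynomial vanishes on the *indifference curve* $\{(h_a(x),h_b(x)):x\in[0,1]\}$. It follows that $d=1$ exactly when the links are affine functions of one another.

Every finite degree occurs. Take $h_1(x)=x$, and let $h_2$ be a polynomial of degree $k$ with positive derivative on $[0,1]$. A multiple of $h_2(u)-v$ compares with margin, and it divides every polynomial vanishing on the curve. Hence $d=d^+=k$.

We call the links *smooth* if each $h_a^{-1}$ is twice continuously differentiable on its closed domain. In that case we fix $C^2$ extensions $\phi_a:\mathbb R\to\mathbb R$ of these inverses and a number $\beta\ge1$ with $|\phi_a|,|\phi_a''|\le\beta$.

## 3 The Proposed Algorithm

DUEL-CF divides time into $n$ epochs of equal length and plays arbitrarily in a final incomplete epoch. The steps of an epoch are allotted in advance to a set $\mathcal I$ of *duels*. A duel has two sides. Each side pulls one arm on half of the duel's steps, and the duel returns a score.

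> **Algorithm 1: Duels for Corrupt Feedback (DUEL-CF)**
>
> **Input:** a duel design, a learning rate $\eta$, a second-moment bound $V$.
>
> 1. **Initialization:** Let $\alpha=\eta^2V/2$ and $\psi(x)=1+x+x^2/2$. Let $p_1$ be uniform.
> 2. **for** epoch $i=1,\dots,n$ **do**
>    - Set $q_i(a)=(1-K\alpha)p_i(a)+\alpha$.
>    - For each $I\in\mathcal I$, draw $a_I,b_I$ independently from $q_i$. Play the duels and compute their scores $Y_I$.
>    - Set $X_i(a)=\sum_I Y_I\mathbf 1\{a_I=a\}/q_i(a)$.
>    - Set $p_{i+1}(a)\propto q_i(a)\,\psi(\eta X_i(a))$.

We use two designs, whose parameters are given in Appendix A. Write $\Lambda:=\log(eKT)$.

**Polynomial duels.** Suppose $d^+\le k<\infty$. Choose polynomials $P_{ab}$ of degree at most $k$ that compare with margin, such that $P_{ba}(v,u)=-P_{ab}(u,v)$. Set $P_{aa}=0$.

An epoch is a single duel with $m\ge k$ pulls on each side. Let $U_j$ be the average of $\prod_{t\in\mathcal B}Z_t$ over all $j$-element sets $\mathcal B$ of steps of the first side, with $U_0=1$. Define $U'_l$ likewise for the second side. If the duel is between $a$ and $b$ and $P_{ab}=\sum c_{jl}u^jv^l$, the score is

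$$
Y=\sum c_{jl}\,U_jU'_l .
$$

**Multiscale duels.** Suppose the links are smooth, and let $m=\lceil\kappa^{-2}\rceil$. An epoch has $W=2^J$ consecutive *cells*. Each cell contains $2m$ steps for each level $j=0,\dots,J$. There is one duel for each dyadic interval $I$ of cells. If $I$ has $2^j$ cells, its duel uses their level-$j$ steps, $m$ per cell on each side.

Consider a side playing arm $a$. Let $\bar Z_I$ be the average of its observations, and let $\bar Z_{I'},\bar Z_{I''}$ be the averages of those observations over the two halves of $I$. The side computes

$$
D_I=\begin{cases}\phi_a(\bar Z_I),&j=0,\\[2pt] 2^j\phi_a(\bar Z_I)-2^{j-1}\phi_a(\bar Z_{I'})-2^{j-1}\phi_a(\bar Z_{I''}),&j\ge1,\end{cases}
$$

and clips it to $[-B,B]$, where $B=\beta\Lambda$. The score is the first side's clipped value minus the second's.

The rates are expressed through

$$
H_k:=\left(\frac{STL^{k-1}}{\kappa^{2k}}\right)^{\frac1{k+1}},\qquad H_1=\frac{\sqrt{ST}}{\kappa},\qquad H_\infty:=\frac L{\kappa^2}.
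$$

Note that $H_k=H_1^{2/(k+1)}H_\infty^{(k-1)/(k+1)}$.

**Theorem 1.**

*(a) Let $k\ge2$ be an integer with $d^+\le k$. With polynomial duels, DUEL-CF satisfies on every admissible environment*

$$
\operatorname{Regret}(T)\le C\left(\sqrt{K\Lambda}\,H_1+(K\Lambda)^{\frac1{k+1}}H_k+L\right),
$$

*where $C$ depends only on $k$ and a bound on the coefficients of the $P_{ab}$.*

*(b) Let the links be smooth. With multiscale duels, and without knowledge of $L$, DUEL-CF satisfies on every admissible environment*

$$
\operatorname{Regret}(T)\le C\Lambda^3\left(\sqrt K\,H_1+H_\infty\right),
$$

*where $C$ depends only on $\beta$.*

The lower bound needs neither smoothness nor a margin.

**Theorem 2.** *For every family of links, $\mathcal R^*\ge c\min\{T,H_1\}$. For every integer $k$ with $2\le k\le d$,*

$$
\mathcal R^*\ge c_k\min\{T,\ H_1+H_k+L\}.
$$

*The constants are positive and depend only on the links and $k$.*

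**Corollary 1.** *Fix the arms and their links, and let $\tilde O,\tilde\Theta$ hide powers of $\Lambda$.*

1. *If $d^+=1$, then $\mathcal R^*=\tilde\Theta(\min\{T,H_1\})$.*
2. *If $2\le d=d^+<\infty$, then $\mathcal R^*=\tilde\Theta(\min\{T,H_1+H_d+L\})$.*
3. *If the links are smooth and $d=\infty$, then for every $\delta>0$,*
$$
c_\delta\min\{T,H_1+L^{1-\delta}/\kappa^2\}\le\mathcal R^*\le\tilde O(\min\{T,H_1+L/\kappa^2\}).
$$
4. *If the links are smooth, $d\ge2$ and $\kappa$ is fixed, then $\mathcal R^*=\tilde\Theta(\sqrt{ST}+L)$.*

**Corollary 2.** *Fix the links and $\kappa$, and let $S=1$, $L=T$. Then $\mathcal R^*=o(T)$ if and only if the links are affine functions of one another.*

Both corollaries are proved in Appendix C. To see the role of the degree, take $S=1$, $L\asymp\sqrt T$ and $\epsilon=T^{-1/4}$. A bound of order $\sqrt{LT}/\epsilon$, which treats every change as a switch, is then vacuous. When $d=d^+<\infty$, the true rate is $\tilde\Theta(T^{1-1/(2d+2)})$, giving the sequence $T^{3/4},T^{5/6},T^{7/8},\dots$

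Theorem 2 with $S=L$ also shows that the bound $\tilde O(K\sqrt{LT}+KL/\kappa^2)$ in Corollary 2 of Gajane (2023) cannot hold uniformly over the reward gaps.

The smoothness assumption in Theorem 1(b) cannot be weakened to Lipschitz continuity of the links and their inverses.

**Proposition 1.** *Let $K=2$, $h_1(x)=x$ and $h_2(x)=\min\{x,(2x+1)/4\}$. For every $\delta>0$, already with $S=1$,*

$$
\mathcal R^*\ge c_\delta\min\{T,\ L^{1/2-\delta}\sqrt T/\kappa\}.
$$

## 4 Corruption Mechanisms under Harmless Changes

A mechanism is $\epsilon$-locally differentially private if changing its input multiplies the probability of any output by at most $e^\epsilon$. Reducing a reward to one bit and applying randomized response has this property for each report, however the bit is defined. The definition of the bit does affect the regret.

Return to the advertising example. Let the rewards of two arms be exponentially distributed with means in $[1,2]$. Let the bit of arm $a$ indicate whether the reward exceeds a threshold $\theta_a>0$. The links $h_a(x)=e^{-\theta_a/x}$ are smooth.

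**Proposition 2.** *If $\theta_1/\theta_2=n_1/n_2$ in lowest terms, then $d=d^+=\max\{n_1,n_2\}$. If $\theta_1/\theta_2$ is irrational, then $d=\infty$.*

*Proof.* In the rational case, put $\theta=n_2\theta_1=n_1\theta_2$. At $(h_1(x),h_2(y))$ the polynomial $u^{n_2}-v^{n_1}$ equals $e^{-\theta/x}-e^{-\theta/y}$. A multiple of it therefore compares with margin.

Conversely, a comparing polynomial satisfies $\sum c_{jl}e^{-(j\theta_1+l\theta_2)/x}=0$ on $[1,2]$. Exponentials with distinct rates are linearly independent. Hence two distinct monomials of the polynomial satisfy $(j-j')\theta_1=(l'-l)\theta_2$. The ratio is then rational, $j-j'$ is a nonzero multiple of $n_2$, and $l-l'$ is a nonzero multiple of $n_1$. So the degree is at least $\max\{n_1,n_2\}$. ∎

For $\epsilon\le1$, Corollary 1 gives the following rates, up to logarithms and the cap $T$. The constants depend on the thresholds.

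| Ratio of thresholds | Minimax regret |
|---|---|
| $1$ | $\sqrt{ST}/\epsilon$ |
| $2$ | $\sqrt{ST}/\epsilon+(STL/\epsilon^4)^{1/3}+L$ |
| $3$ or $3/2$ | $\sqrt{ST}/\epsilon+(STL^2/\epsilon^6)^{1/4}+L$ |
| irrational | $\sqrt{ST}/\epsilon+L^{1-o(1)}/\epsilon^2$ |

When $S=L$, all four rates reduce to $\min\{T,\sqrt{LT}/\epsilon\}$. An analysis that only counts changes therefore cannot tell these mechanisms apart. A designer who controls the bit should use the same link for every arm. For rewards in $[0,1]$, unbiased random rounding does this and has $d^+=1$.

## 5 Elements of Mathematical Analysis

We outline the arguments here and give complete proofs in the Appendix.

Call a time interval *clean* if the vector of means is constant on it, and *dirty* otherwise. On a clean epoch, a polynomial duel is an unbiased comparison, even when the epoch is much too short to estimate either mean. For $m\lesssim\kappa^{-2}$, its second moment is $O((m\kappa^2)^{-k})$. Noise then costs about $\sqrt{ST\,m^{1-k}\kappa^{-2k}}$, and dirty epochs cost $Lm$. Balancing the two gives $H_k$.

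For multiscale duels, the expected scores telescope over every clean dyadic interval. The remaining bias is that of $O(1)$ cells, whatever the length of the interval. Clipping ensures that a change spoils only $\tilde O(1)$ cells' worth of score. A cell has $\tilde O(\kappa^{-2})$ steps, which gives $H_\infty$.

For the lower bound, the absence of a comparing polynomial of degree below $k$ yields two distributions on pairs of means. One always favors arm 1 and the other always favors arm 2, yet their feedback moments agree below order $k$. The environment stays at a tie except for short bursts drawn from one of these distributions. A burst of length $m$ reveals only $O((m\kappa^2)^k)$ information about which one is in use, and this leads to the same balance.

## 6 Concluding Remarks

Under corrupt feedback, changes that preserve the best arm have a price unless the corruption functions are affinely equivalent. For smooth links and fixed privacy, the price is $\tilde\Theta(1)$ per change. Under strong privacy it depends on the comparison degree.

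The following questions remain open.

1. What is the exact dependence on $\epsilon$ when $d<d^+$? Our bounds apply there but need not meet.
2. Can the rate of Theorem 1(a) be attained without knowing $L$ and $S$?
3. What is the optimal dependence on $K$, and what determines the factor $L^{o(1)}$ when $d=\infty$?

## Appendix A: Proof of Theorem 1

### A.1 The update rule

Let $\mathbb E_i$ denote expectation given the history before epoch $i$. For the duels of that epoch, define

$$
M_i(a,b)=\sum_I\mathbb E[Y_I\mid a_I=a,b_I=b],\qquad G_i(a)=\sum_bq_i(b)M_i(a,b).
$$

Let $a_i^*$ be the designated optimal arm at the first step of epoch $i$. The sequence $(a_i^*)$ is deterministic and has at most $S$ constant runs. Put

$$
\Gamma_i=G_i(a_i^*)-\langle q_i,G_i\rangle-\frac\eta2\left(G_i(a_i^*)^2+\langle q_i,G_i^2\rangle\right).
$$

**Lemma 1.** *Suppose that $K\alpha\le1/2$ and that $\sum_I\mathbb E[Y_I^2\mid a_I=a,b_I=b]\le V$ for all epochs and all $a,b$. Then*

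$$
\sum_{i=1}^n\mathbb E\,\Gamma_i\le\frac{S\log(e/\alpha)}\eta+\frac32K\eta Vn.
$$

*Proof.* The duels of an epoch are conditionally independent, so

$$
\mathbb E_iX_i(a)=G_i(a),\qquad \mathbb E_iX_i(a)^2\le G_i(a)^2+V/q_i(a).
$$

For all real $x$ we have $\log\psi(x)\ge x-x^2/2$, because $\psi(x)\ge e^x$ for $x\le0$ and $\psi(x)\ge1+x$ for $x\ge0$. Apply this to the numerator of the update, and apply $\log z\le z-1$ to its normalizer. Since $\alpha=\eta^2V/2$, we obtain

$$
\mathbb E_i\log p_{i+1}(a_i^*)\ge\Phi_i(a_i^*)+\eta\Gamma_i-K\alpha,\qquad\text{where }\ \Phi_i(a):=\log q_i(a)-\frac{\alpha}{q_i(a)}.
$$

Next take logarithms in the identity $(1-K\alpha)p_{i+1}(a)=q_{i+1}(a)\bigl(1-\alpha/q_{i+1}(a)\bigr)$. This gives $\Phi_{i+1}(a)\ge\log p_{i+1}(a)-2K\alpha$. Therefore

$$
\eta\Gamma_i\le\mathbb E_i\Phi_{i+1}(a_i^*)-\Phi_i(a_i^*)+3K\alpha.
$$

As $\alpha\le q_i(a)\le1$, we have $-\log(e/\alpha)\le\Phi_i(a)\le0$. Take expectations and telescope over each run of $(a_i^*)$. ∎

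### A.2 Polynomial duels

We first bound the second moment on an arbitrary epoch, given the pair of arms. Write $Z_t=\mathbb EZ_t+\xi_t$. The means lie in $[0,1]$, and the $\xi_t$ are independent and centered, with variance at most $\kappa^{-2}$.

In the expansion of $U_j$, a product of $r$ distinct $\xi_t$ has a coefficient between $0$ and $\binom{m-r}{j-r}/\binom mj=\binom jr/\binom mr$. Distinct products are orthogonal, so

$$
\mathbb EU_j^2\le\sum_{r=0}^j\frac{\binom jr^2\kappa^{-2r}}{\binom mr}\le C\max\{1,(m\kappa^2)^{-j}\}.
$$

The two sides are independent and $j+l\le k$ in every monomial. We may thus take

$$
V=C_0\max\{1,(m\kappa^2)^{-k}\}
$$

for a constant $C_0\ge1$. Jensen's inequality gives $G_i(a)^2\le V$. Also $|M_i(a,b)|\le C$, because $\mathbb EU_j,\mathbb EU'_l\in[0,1]$.

On a clean epoch, $M_i(a,b)=P_{ab}(h_a(\mu_a),h_b(\mu_b))$. This matrix is antisymmetric, so $\langle q_i,G_i\rangle=0$. The margin condition then gives

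$$
\Gamma_i\ge\sum_bq_i(b)(\mu_*-\mu_b)-\eta V.
$$

The conditional regret of such an epoch is $2m\sum_bq_i(b)(\mu_*-\mu_b)$. There are fewer than $L$ dirty epochs. Each has $\Gamma_i\ge-C-\eta V$ and regret at most $2m$. The incomplete epoch costs at most $2m$.

Suppose that $n\ge2S\Lambda$, and take $\eta=\sqrt{2S\Lambda/(KVn)}$. Then $K\alpha=S\Lambda/n\le1/2$ and $\log(e/\alpha)\le\Lambda$. Lemma 1 and $2mn\le T$ yield

$$
\operatorname{Regret}(T)\le C\sqrt{KST\Lambda\,mV}+CmL.\tag{1}
$$

If $n<2S\Lambda$, any policy satisfies (1), since $T\le2m(n+1)\le2m\sqrt{2S\Lambda n}+2m$.

Finally, choose

$$
m_*=\left(\frac{KST\Lambda}{L^2\kappa^{2k}}\right)^{\frac1{k+1}},\qquad m=\max\left\{k,\left\lceil\min\{m_*,\kappa^{-2}\}\right\rceil\right\}.
$$

Since $m\le k\kappa^{-2}$,

$$
mV\le Cm^{1-k}\kappa^{-2k}\le C\max\{\kappa^{-2},\,m_*^{1-k}\kappa^{-2k}\}.
$$

The first term of (1) is therefore at most $C(\sqrt{K\Lambda}\,H_1+Lm_*)$. The second is at most $C(Lm_*+L)$. As $Lm_*=(K\Lambda)^{1/(k+1)}H_k$, part (a) follows. ∎

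### A.3 Multiscale duels

We may assume $T\kappa^2\ge KS$, since otherwise the claimed bound exceeds $T$. Let $W$ be the least power of two with $W\ge\kappa\sqrt{KT/S}$. Then

$$
K\le W\le2\kappa\sqrt{KT/S},\qquad J+1\le C\Lambda,
$$

and a cell has length $\ell=2m(J+1)\le C\Lambda/\kappa^2$.

An epoch has fewer than $2W$ duels, each with $|Y_I|\le2B$. Take $V=8WB^2$ and $\eta=1/(36BW)$. Then $\alpha=1/(324W)$, and Lemma 1 applies. When analyzing complete epochs we may use $W\le T$.

*Effect of clipping.* At level $0$ no clipping occurs. Let $I$ be a clean interval of level $j\ge1$, and put $\delta_I=\bar Z_{I'}-\bar Z_{I''}$. Taylor's theorem gives $|D_I|\le\beta2^j\delta_I^2/8$. Hoeffding's inequality and $m\kappa^2\ge1$ give $\mathbb P(|\delta_I|>s)\le2e^{-2^js^2/2}$. Hence $\mathbb P(|D_I|>x)\le2e^{-4x/\beta}$, and clipping changes the mean by at most

$$
\int_B^\infty2e^{-4x/\beta}\,dx\le\frac{\beta}{2T}.
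$$

*Telescoping.* Fix an arm $a$ and one of the two sides. Within a clean dyadic interval $I$, the law of an average of observations depends only on their number. Summing over the dyadic subintervals of $I$ therefore gives

$$
\sum_{\tilde I\subseteq I}\mathbb E D_{\tilde I}=|I|\,\mathbb E\phi_a(\bar Z_I),
$$

where $|I|$ counts cells and each expectation assumes that the side plays $a$. We have $\phi_a(\mathbb E\bar Z_I)=\mu_a$ and $\operatorname{Var}\bar Z_I\le1/(4|I|)$. By Taylor's theorem, the right side is within $\beta/8$ of $|I|\mu_a$.

*Bias of an epoch.* Let $\nu_i\le2W-1$ be the number of dirty dyadic intervals in epoch $i$. A change dirties at most one interval per level, so $\sum_i\nu_i\le L(J+1)$. The maximal clean dyadic intervals partition the clean cells, and there are at most $1+2\nu_i$ of them.

The expected clipped values for arm $a$ on either side therefore sum to $\sum_{\text{clean cells}}\mu_a$, up to an error of at most

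$$
(1+2\nu_i)\frac\beta8+2W\frac{\beta}{2T}+B\nu_i\le2B(1+\nu_i).
$$

Define

$$
\Delta_i(a)=\sum_{\text{clean cells}}(\mu_*-\mu_a)\in[0,W],\qquad \bar\Delta_i=\langle q_i,\Delta_i\rangle,\qquad \zeta_i=4B(1+\nu_i)\le8BW.
$$

We have shown that $|G_i(a)-(\bar\Delta_i-\Delta_i(a))|\le\zeta_i$.

*Regret.* It follows that $|G_i(a)|\le9BW$, and hence

$$
\frac\eta2G_i(a)^2\le\frac18|G_i(a)|\le\frac18\left(\bar\Delta_i+\Delta_i(a)+\zeta_i\right).
$$

Also $\langle q_i,G_i\rangle\le\zeta_i$. Substituting into the definition of $\Gamma_i$ gives

$$
\Gamma_i\ge\tfrac12\bar\Delta_i-2\Delta_i(a_i^*)-3\zeta_i.
$$

The term $\Delta_i(a_i^*)$ vanishes unless a new phase begins inside epoch $i$, so $\sum_i\Delta_i(a_i^*)\le SW$. Lemma 1 now yields

$$
\sum_i\mathbb E\bar\Delta_i\le CB\,(SW\Lambda+Kn+L\Lambda).
$$

Given the earlier epochs, every pull in epoch $i$ has law $q_i$. The clean cells thus contribute regret $\ell\sum_i\mathbb E\bar\Delta_i$. Dirty cells and the incomplete epoch contribute at most $\ell(L+W)$. Using $n\le T/(\ell W)$, we conclude that

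$$
\operatorname{Regret}(T)\le C\Lambda^3\left(\frac{SW}{\kappa^2}+\frac{KT}W+\frac L{\kappa^2}\right).
$$

The choice of $W$ gives part (b). ∎

## Appendix B: Proof of Theorem 2

Only two arms are used, labeled 1 and 2. All other arms have mean $0$ at all times, so their feedback carries no information.

**Lemma 2.** *Let $k\ge2$, and suppose that no polynomial of degree below $k$ compares arm 1 with arm 2. Then there are finitely supported distributions $\pi_+$ on $\{x>y\}$ and $\pi_-$ on $\{x<y\}$ under which $(h_1(x),h_2(y))$ has the same moments of total degree below $k$.*

*Proof.* Let $\Psi(x,y)$ be the vector of monomials $h_1(x)^jh_2(y)^l$ with $1\le j+l<k$. Suppose that the convex hulls of $\Psi(\{x>y\})$ and $\Psi(\{x<y\})$ were disjoint. The finite-dimensional separation theorem would give a nonconstant affine function that is nonnegative on the first and nonpositive on the second. This is a comparing polynomial of degree below $k$, a contradiction. So the hulls share a point, and its two representations as finite convex combinations are $\pi_+$ and $\pi_-$. ∎

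Fix $x_0\in(0,1)$. Strict monotonicity gives $\lambda_a:=g_a(x_0)\in(0,1)$. Put

$$
z_a(x)=\frac{g_a(x)-\lambda_a}{\sqrt{\lambda_a(1-\lambda_a)}}.
$$

**Lemma 3.** *Let $L\ge3$, and let $\pi_\pm$ satisfy the conclusion of Lemma 2 for some $k\ge2$. Suppose that $|x-y|\ge\gamma$ and $|z_1(x)|,|z_2(y)|\le\sigma$ on their supports. Then*

$$
\mathcal R^*\ge2^{-16}\gamma\max\{L,N\},\qquad N:=\min\left\{T,\ \left(\frac{STL^{k-1}}{\sigma^{2k}}\right)^{\frac1{k+1}},\ \frac L{\sigma^2}\right\}.
$$

*Proof.* **The environment.** Let $m\ge1$ be an integer with $mL\le T$. Put $\rho=mL/(32T)$ and $n=\lfloor T/(mS)\rfloor\ge T/(2mS)$. Form $S$ phases, each consisting of $n$ blocks of length $m$, and give phase $s$ an independent uniform sign $\omega_s$.

Each block is independently *active* with probability $\rho$. An active block of phase $s$ draws the means of arms 1 and 2 afresh from $\pi_{\omega_s}$. In the other blocks, and in any leftover steps, both means equal $x_0$. Call this the *uncapped* model.

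The *capped* model is the same, except that all blocks after the first $\lfloor(L-1)/2\rfloor$ active ones are made inactive. It has at most $L$ stationary intervals. In each phase, the arm favored by $\omega_s$ is always optimal. Every realization of the capped model is therefore admissible.

**Reduction to testing.** Fix a step $t$ in a block of phase $s$. Work in the uncapped model, conditionally on this block being active. Let $\tau$ be the total variation distance between the laws of the history before $t$ under $\omega_s=+$ and $\omega_s=-$. If $\tau\le1/2$, the learner fails to pull the favored arm with probability at least $1/4$.

The expected number of earlier active blocks is at most $\rho T/m=L/32$, while $\lfloor(L-1)/2\rfloor\ge L/4$. By Markov's inequality, the cap has already been reached with probability at most $1/8$. If it has not, the two models coincide through the current block.

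A wrong pull in an active block costs at least $\gamma$. So if $\tau\le1/2$ at every step, the regret averaged over the capped model is at least

$$
mnS\cdot\rho\cdot\frac\gamma8\ge\frac{\gamma mL}{512}.\tag{2}
$$

**Blocks of length one.** Take $m=1$. The learner sees one bit per block. The first moments under $\pi_\pm$ agree, so the law of this bit does not depend on the sign, whichever arm is pulled. Thus $\tau=0$, and (2) gives $\mathcal R^*\ge\gamma L/512$. This proves the lemma when $N<64L$.

**Longer blocks.** Now let $N\ge64L$ and $m=\lfloor N/(64L)\rfloor$. Then $mL\le T$, $mL\ge N/128$ and $m\sigma^2\le1/64$.

Reveal independent feedback from both arms at every step, which can only increase $\tau$. Let $Q_0$ be the law of the $2m$ bits of an inactive block. Let $Q_\pm$ be their laws in an active block with sign $\pm$. If $\xi_t,\xi_t'$ denote the bits standardized under $Q_0$, then

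$$
\frac{Q_\pm}{Q_0}=\mathbb E_{(x,y)\sim\pi_\pm}\prod_{t=1}^m\bigl(1+z_1(x)\xi_t\bigr)\bigl(1+z_2(y)\xi'_t\bigr).
$$

Products of distinct standardized bits are orthonormal under $Q_0$. Each $z_a$ is affine in $h_a$, so products of fewer than $k$ bits have equal coefficients under the two signs. The coefficients of a product of $r$ bits differ by at most $2\sigma^r$. Therefore

$$
\chi:=\sum\frac{(Q_+-Q_-)^2}{Q_0}\le4\sum_{r\ge k}\binom{2m}r\sigma^{2r}\le8(2m\sigma^2)^k\le\frac14.
$$

By Cauchy–Schwarz, the current block contributes at most $\sqrt\chi/2\le1/4$ to $\tau$.

Given the sign, the earlier blocks of the phase are independent, with laws $(1-\rho)Q_0+\rho Q_\pm$. The chi-square divergence between these two laws is at most $\rho^2\chi/(1-\rho)\le2\rho^2\chi$, and it bounds their Kullback–Leibler divergence. By Pinsker's inequality, these blocks together contribute at most $\sqrt{n\rho^2\chi}$. The definition of $N$ gives $(64m)^{k+1}\le ST/(L^2\sigma^{2k})$, so

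$$
n\rho^2\chi\le\frac{2^k\,m^{k+1}L^2\sigma^{2k}}{128\,ST}\le\frac1{16}.
$$

Earlier phases are independent of $\omega_s$ and of the current phase. Hence $\tau\le1/2$, and (2) gives $\mathcal R^*\ge2^{-16}\gamma N$. ∎

*Proof of Theorem 2.* The first claim follows from the standard two-point construction. A monotone function is differentiable almost everywhere. So we can choose $x_0\in[1/4,3/4]$ such that $|h_2(x)-h_2(x_0)|\le C|x-x_0|$ for all $x$. The value $g_2(x_0)$ lies between $h_2(x_0)$ and $1/2$, so it is bounded away from $0$ and $1$ uniformly in $\kappa$.

Use $S$ stationary phases of length $\lfloor T/S\rfloor$, extending the last one to the horizon. Arm 1 has mean $x_0$. Arm 2 has mean $x_0\pm\Delta$, with an independent uniform sign in each phase, where

$$
\Delta=c\min\{1,\sqrt{S/T}/\kappa\}.
$$

One feedback bit of arm 2 has divergence at most $C\kappa^2\Delta^2$ from the law it would have at mean $x_0$. For small $c$, Pinsker's inequality and the triangle inequality bound by $1/2$ the total variation distance between the two signs over $\lfloor T/S\rfloor$ steps. Each of these steps then costs at least $\Delta/4$ on average. So $\mathcal R^*\ge\Delta T/8$, which proves the first claim.

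Now let $2\le k\le d$ and $L\ge3$. Some pair of arms satisfies the hypothesis of Lemma 2. Apply Lemma 3 with $x_0=1/2$, a constant $\gamma>0$ and $\sigma=C\kappa$. This gives

$$
\mathcal R^*\ge c_k\max\bigl\{L,\ \min\{T,H_k,H_\infty\}\bigr\}.
$$

Since $H_k$ is a weighted geometric mean of $H_1$ and $H_\infty$, either $H_k\le H_\infty$ or $H_k\le H_1$. In both cases, combining with the first claim proves the second.

If $L\le2$, then $L\le2\min\{T,H_1\}$ and $\min\{T,H_\infty\}\le\sqrt{TH_\infty}\le\sqrt2H_1$. The second claim then follows from the first. ∎

## Appendix C: Proofs of the Corollaries and Proposition 1

**Degree one.** We use the following guarantee of Auer et al. (2002, Section 8). For rewards in $[0,1]$ fixed in advance, EXP3.S tuned with $S$ and $T$ has expected regret $O(\sqrt{KST\Lambda})$ against every arm sequence with at most $S$ constant runs.

Suppose $d=1$, and let $h$ be whichever of $\pm h_1$ is increasing. For each arm $a$, a known affine function of $Z_t$ has mean $h(\mu_{a,t})$ and magnitude $O(1/\kappa)$. Run EXP3.S on these values after a common rescaling. Conditioning on the table of all potential feedback bits and then averaging gives

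$$
\mathbb E\sum_t\bigl(h(\mu_{*,t})-h(\mu_{\hat a_t,t})\bigr)\le C\sqrt{K\Lambda}\,H_1.\tag{3}
$$

*Proof of Corollary 1.* If $d^+=1$, an affine polynomial comparing with margin evaluates to a multiple of $h(x)-h(y)$. Thus $|x-y|\le C|h(x)-h(y)|$, and item 1 follows from (3) and Theorem 2.

Item 2 combines Theorems 1(a) and 2 with $k=d$. Item 4 combines Theorem 1(b) with Theorem 2 for $k=2$.

In item 3, the upper bound is Theorem 1(b). For the lower bound we may assume $H_1\le T$. Then $\kappa\sqrt{ST}\ge S\ge1$, so $H_1/H_\infty\ge1/L$ and $H_k\ge H_\infty L^{-2/(k+1)}$. Apply Theorem 2 with $k$ large. ∎

*Proof of Corollary 2.* If $d\ge2$, Theorem 2 gives $\mathcal R^*\ge cT$. Suppose $d=1$. By uniform continuity of $h^{-1}$, for every $\delta>0$ there is $C_\delta$ with $|x-y|\le\delta+C_\delta|h(x)-h(y)|$. Then (3) gives $\limsup_T\mathcal R^*/T\le\delta$, and $\delta$ is arbitrary. ∎

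*Proof of Proposition 1.* We first show that $d=\infty$. A comparing polynomial vanishes on the segment $u=v\in(0,1/2)$. So it has the form $(u-v)^j\tilde P$, where $j\ge1$ and $\tilde P$ has finitely many zeros on the line $u=v$. It must change sign across that segment, so $j$ is odd.

It then also changes sign across all but finitely many points with $u=v\in(1/2,3/4)$. Near such a point, however, the reward means are $x=u$ and $y=2v-1/2$, and $y>x$. A comparing polynomial must be nonpositive there, which is a contradiction.

Now fix $k\ge2$ and take $\pi_\pm$ from Lemma 2. Contract both distributions towards $(1/2,1/2)$ by the factor

$$
r=\min\{1,\ \kappa^{-1}T^{-1/2}L^{1/2-1/(2k)}\}.
$$

Both links satisfy $h_a(\frac12+r(x-\frac12))=\frac12+r(h_a(x)-\frac12)$, so the moments still agree. For $L\ge3$, Lemma 3 applies with $x_0=1/2$, $\gamma=c_kr$ and $\sigma=\kappa r$. Since $\sigma^2\le L^{1-1/k}/T$, we have $N=T$, and hence $\mathcal R^*\ge c_k'\,rT$. Choose $k\ge1/(2\delta)$. For $L\le2$, the claim follows from the first part of Theorem 2. ∎
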